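\documentclass[12pt]{article}
\usepackage{latexsym, amsmath, amssymb, amsthm}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}
\newcommand\eps{\varepsilon}
\newcommand\E{\mathsf E}
\renewcommand\Pr{\mathsf P}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Noisy duels of many players: \\
existence and nonexistence of $\eps$-equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the noisy duel of discrete type with $N$ players, in which
the first player to succeed receives a profit and the others suffer
losses. For $N=2$ it is known that $\eps$-equilibria exist for arbitrary
resources. We prove that they exist for every $N$ if all the players but
two have a single action and a profit not less than their loss.
The main result is that two cannot be replaced by three.
For every $N\ge4$ we construct a duel with resources $(2,2,2,1,\dots,1)$,
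and with continuous effectiveness functions strictly increasing from $0$
to $1$, which has no $\eps$-equilibrium in mixed strategies for
small~$\eps$.
\end{abstract}

\section{Introduction}

In a duel of discrete type every player has finitely many actions and
must decide when to use them. A later action is more likely to succeed,
but the first success ends the game. The duel is {\it noisy\/} if every
action is observed at once, and {\it silent\/} if actions are not observed;
see the survey~\cite{rad}.

Fox and Kimeldorf~\cite{fk} solved the antagonistic noisy duel with
arbitrary resources and effectiveness functions. Positselskaya~\cite{pos},
who regarded duels as models of competition, dropped the assumption of
zero sum and proved that the duel of two players always has
$\eps$-equilibrium situations. For more than two competitors the general
results known to us concern silent duels in which each player has one
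action~\cite{ho,ps,ah}. Laraki, Solan and Vieille~\cite{lsv} studied
general games of timing which end at the first action. They proved that
$\eps$-equilibria exist for two players, and gave a game of three players
without them. In that game every player wants to act alone at the initial
moment. This cannot happen in a duel, where an action at the initial moment
is wasted.

In this paper we ask whether the existence theorem of~\cite{pos} holds for
any number of players. The answer is negative. By Theorem~\ref{t.1},
existence survives the addition of any number of players with one action
each, whose profits are not less than their losses. By Theorem~\ref{t.2},
for every $N\ge4$ it can fail when three players have two actions each.
The failure persists under small uniform perturbations of the effectiveness
functions. Theorem~\ref{t.3} shows that subgame-perfect $\eps$-equilibria
can fail to exist already for three players. Whether every duel of exactly
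three players has $\eps$-equilibria is left open.

The theory of two players rests on the fact that, when a player acts at
the proper moment and misses, both players can afford to wait. In our
example the miss of one player starts a race between two others, and
no equilibrium can either resolve this race or avoid it.

We use several known ideas: acting at a random moment of a short
interval~\cite{fk}; supporting maxmin play by threats, as in the argument
of Mertens and Neyman~\cite{mer}; and the analysis of the game played at
a single instant~\cite{lsv}, which enters both Theorem~\ref{t.1} and
Lemma~\ref{l.crowd}. The example is a perturbation of a duel whose values
are the proportional shares familiar from Tullock's contest~\cite{tul}.

\section{Preliminaries from Game Theory}

A {\it game of $N$ players\/} is given by sets of strategies and payoff
functions $K_i$, $i=1,\dots,N$. A {\it situation\/} is a tuple
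$\sigma=(\sigma_1,\dots,\sigma_N)$ of strategies. It is an
{\it $\eps$-equilibrium\/} if
$$K_i(\sigma_i',\sigma_{-i})\le K_i(\sigma)+\eps$$
for every $i$ and every strategy $\sigma_i'$. For $\eps=0$ we speak of an
{\it equilibrium\/} with the {\it value\/} $(K_i(\sigma))_i$.
A player {\it secures\/} a number $g$ if for every $\xi>0$ he has a strategy
which gives him at least $g-\xi$ against all strategies of the others.
The existence of $\eps$-equilibria for all $\eps>0$ is not affected by
increasing affine transformations of the payoffs.

\section{Posing the problem}

Player $i$ has a resource $m_i\in\mathbb N$, a profit $A_i\ge0$ and a loss
$B_i\ge0$, where $A_i+B_i>0$. His {\it effectiveness function\/} $P_i$ is
continuous and strictly increasing on $[0,1]$, with $P_i(0)=0$, $P_i(1)=1$.
A {\it state\/} is a vector $n\le m$ of current resources, and Player $i$
is {\it armed\/} if $n_i>0$. Let $e_i$ be the unit vectors. For a set $S$
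of players put
$$e_S=\sum_{j\in S}e_j,\qquad Q_S(t)=\prod_{j\in S}(1-P_j(t)).$$

The game is played in rounds, starting from the position $(m,0)$.
In a position $(n,t)$ every armed player privately names a moment
$\tau_i\in[t,1]$. Let $\theta=\min\tau_i$ and $S=\{i:\tau_i=\theta\}$.
The players of $S$ act at the moment $\theta$ and succeed independently
with probabilities $P_i(\theta)$.

If somebody succeeds, the game ends. A player who is the only one to
succeed receives $A_i$, players who succeed simultaneously receive $0$,
and every other player $j$ receives $-B_j$. If nobody succeeds, the pair
$(\theta,S)$ is announced and the game passes to the position
$(n-e_S,\theta)$. When just one armed player remains, he waits until $t=1$
and succeeds. When none remains, everybody receives $0$.
For $N=2$ these are the payoffs of~\cite{pos}.

A {\it strategy\/} assigns to every history of announced pairs, in a Borel
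way, a distribution of the named moment. Privately chosen mixtures of
strategies may be used as deviations, since their payoffs are averages of
payoffs of strategies.

We replace $K_i$ by $(K_i+B_i)/(A_i+B_i)$. The payoffs $A_i$, $-B_i$, $0$
then become $1$, $0$ and $d_i=B_i/(A_i+B_i)$. The same rules make sense for
arbitrary Borel functions $P_i$ with values in $[0,1]$, and we use such
games as auxiliary ones.

\begin{lemma}\label{l.pert}
If every $P_i$ is changed by at most $\nu$ in the uniform norm, then
the payoffs in every situation change by at most $\nu\sum_i m_i$.
\end{lemma}

\begin{proof}
Couple the two plays until the first action which has different results
in them. Each action has this property with probability at most~$\nu$.
\end{proof}

Let $D$ be a set of states closed under decreasing the resources.
A {\it guarantee\/} of Player $i$ on $D$ is a function $g_i:D\to[0,1]$,
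vanishing when $n_i=0$, together with {\it deadlines\/} $T_i(n)$ defined
for the states in which $i$ and somebody else are armed. For every such
state and every armed $j$ we require that $T_i(n)\le T_i(n-e_j)$ if
the latter is defined, and that
\begin{equation}
g_i(n)\le \mathbf 1_{\{j=i\}}P_j(T)+(1-P_j(T))\,g_i(n-e_j),
\qquad T=T_i(n).
\label{guar}
\end{equation}

\begin{lemma}\label{l.guar}
Let the functions $P_j$ be continuous and nondecreasing. Then Player $i$
secures $g_i(n)$ in every position $(n,t)$ with $t<T_i(n)$.
\end{lemma}

\begin{proof}
Let him name a moment uniformly distributed in a short interval ending at
$T_i(n)$. Then $\theta<T_i(n)$, and almost surely either $S=\{i\}$ or
$i\notin S$. In the first case use~\eqref{guar} with $j=i$ and the
continuity of $P_i$. In the second case apply~\eqref{guar} to the members
of $S$ one after another. Since the deadlines do not decrease, we get
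$Q_S(\theta)g_i(n-e_S)\ge g_i(n)$. The assertion follows by induction on
the total resource.
\end{proof}

\section{Situations of $\eps$-equilibrium}

\begin{theorem}\label{t.1}
Suppose that $m_k=1$ and $A_k\ge B_k$ for all $k\ge3$. Then for arbitrary
$m_1$, $m_2$ and arbitrary effectiveness functions the duel has an
$\eps$-equilibrium for every $\eps>0$.
\end{theorem}

\begin{proof}
Let $k\ge3$ be armed in $n$. Put $w_k(n)=1$ if nobody else is armed.
Otherwise let $T_k(n)\in(0,1)$ be the root of the equation
\begin{equation}
P_k(t)=\min_{j\ne k,\ n_j>0}(1-P_j(t))\,w_k(n-e_j),
\label{root}
\end{equation}
and put $w_k(n)=P_k(T_k(n))$. Then $w_k(n)<w_k(n-e_j)$, so
$T_k(n)<T_k(n-e_j)$ whenever both are defined. Let $T(n)$ be the least of
the $T_k(n)$, or $1$ if no $k\ge3$ is armed. Actions do not decrease $T(n)$.
For $t\le T(n)$, an armed $k\ge3$ and a set $S\not\ni k$ of armed players,
\begin{equation}
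P_k(t)\le w_k(n)\le Q_S(t)\,w_k(n-e_S).
\label{calm}
\end{equation}

Take a partition $0=s_0<\dots<s_L=1$ containing all the $T_k(n)$. Put
$I_l=[s_l,s_{l+1})$, $I_L=\{1\}$, and replace $P_i$ by $P_i(s_l)$ on $I_l$.
By Lemma~\ref{l.pert} it suffices to find an equilibrium of the resulting
game. We prove the following assertion: if $s_l\le T(n)$, then all the
positions $(n,t)$, $t\in I_l$, have equilibria with a common value $V(n,l)$,
and $V_k(n,l)\ge w_k(n)$ for armed $k\ge3$. We use induction on the total
resource and, for fixed $n$, backward induction on $l$. If at most one
player is armed, or $l=L$, the players have no choice to make.

Let $l<L$. Denote by $U^S$ the payoff vector when exactly the set $S$ acts
in $I_l$ and misses are followed by the equilibrium with the value
$V(n-e_S,l)$. By~\eqref{calm}, $U^S_k\ge w_k(n)$ for armed $k\ge3$
outside $S$. Divide $(t,s_{l+1})$ into four quarters. To name a quarter
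means to name a moment uniformly distributed in it.

We first define a {\it default plan\/} with a payoff vector $Z$.
If $s_l<T(n)$, the plan is to play the equilibrium of the position
$(n,s_{l+1})$, and $Z=V(n,l+1)$. If $s_l=T(n)$, fix $k$ with $T_k(n)=s_l$.
He names the third quarter, a player $j$ attaining the minimum
in~\eqref{root} names the fourth quarter, and the others name $1$.
Then $Z=U^{\{k\}}$ and $Z_k\ge w_k(n)$.

If $U_i^{\{i\}}\le Z_i$ for all armed $i\in\{1,2\}$, everybody follows
the default plan. Otherwise we may assume that $U_1^{\{1\}}>Z_1$, and we
change the plan as follows.
\begin{enumerate}
\item If Player 2 is unarmed or $U_2^{\{2\}}\le U_2^{\{1\}}$, then Player 1
names the first quarter.
\item If $U_2^{\{2\}}>U_2^{\{1\}}$ and $U_1^{\{1\}}\le U_1^{\{2\}}$, then
Player 2 names the first quarter and Player 1 the second one.
\item Let $U_2^{\{2\}}>U_2^{\{1\}}$ and $U_1^{\{1\}}>U_1^{\{2\}}$. Put
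$S=\{1\}$ if $U_2^{\{1,2\}}\le U_2^{\{1\}}$. Failing that, put $S=\{2\}$ if
$U_1^{\{1,2\}}\le U_1^{\{2\}}$, and $S=\{1,2\}$ otherwise. The members of
$S$ name $t$, and the player in $\{1,2\}\setminus S$, if any, names the
first quarter.
\end{enumerate}
In every case the defining inequalities say that Players 1 and 2 cannot
gain by acting earlier, later, or together with the other one.

A visible deviation of a player $k\ge3$ is punished. While he is armed, in
each subsequent state $n'$ a minimizing player from~\eqref{root} acts at a
random moment of the interval beginning at $T_k(n')$. After $k$ has acted,
the others name independent moments with continuous distributions, so that
one of them wins. By induction this holds $k$ to $w_k(n')$.

Hence a player $k$ who acts alone out of turn gets $P_k(s_l)\le w_k(n)$,
and one who lets his turn pass gets at most $w_k(n)$. If he joins the set
$S$ in case~3 and somebody remains armed, he gets at most $P_k(s_l)$.
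If nobody remains armed, then, with $p=P_k(s_l)$ and $Q=Q_S(s_l)$, he gets
$$pQ+d_k\bigl(p(1-Q)+(1-p)Q\bigr)\le (p+Q)/2\le Q=U_k^S.$$
Here we used $d_k\le1/2$ and~\eqref{calm}. Thus no deviation is profitable.
\end{proof}

\section{Duels without $\eps$-equilibrium situations}

\begin{theorem}\label{t.2}
Let $N\ge4$ and $m=(2,2,2,1,\dots,1)$. Let $A_i=2$, $B_i=1$ for $i\le3$,
and $A_i=1$, $B_i=0$ for $i\ge4$. There exist $\eps_0>0$ and a nonempty
set of tuples of effectiveness functions, open in the uniform norm, for
which the duel has no $\eps_0$-equilibrium.
\end{theorem}

In particular, the effectiveness functions can be polynomials, as one sees
by taking Bernstein approximations.

Until the last step of the proof, $N=4$. We have $d_1=d_2=d_3=1/3$ and
$d_4=0$, so {\it the sum of the payoffs never exceeds~$1$}.
By Lemma~\ref{l.pert} it is enough to construct an example with continuous
nondecreasing functions running from $0$ to $1$.

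The idea is as follows. If Player 4 acts first and misses, Players 1 and 2
both want to be next. Neither can do so at a predictable moment, because
Player 3 would act at the same moment. So Player 4 cannot be the first to
act. Player 3 does not want to be first. Players 1 and 2 agree to be first
only at a time when Player 4 already prefers to forestall them.

\subsection*{The effectiveness functions}

Let $\delta>0$ be small. Put
$$\eta=\delta^2,\qquad \omega=\eta/204^2,\qquad
(c_1,c_2,c_3,c_4)=(1+\delta,\,1,\,100,\,6\eta).$$
The symbols $O$ and $o$ refer to $\delta\to0$. For a state $n\ne0$ put
$|n|=\sum c_in_i$ and $W_i(n)=c_in_i/|n|$. If $P_j=c_j/|n|+z$, then
\begin{equation}
P_je_j+(1-P_j)W(n-e_j)=W(n)+z\bigl(e_j-W(n-e_j)\bigr).
\label{shift}
\end{equation}
We call Players 1 and 2 the {\it racers}. Put $m'=(2,2,2,0)$, so that
$|m|=204+2\delta+6\eta$ and $|m'|=|m|-6\eta$. The states
$$a_k=(2,1,k,1),\qquad b_k=(1,2,k,1)\qquad(k=0,1,2)$$
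are called {\it special}. Note that $|a_k|=|b_k|+\delta=100k+3+2\delta+6\eta$.
The other states with $n_1+n_2\le3$ are called {\it ordinary}; they form
a set closed under decreasing the resources.

Let $x$ stand for $a$ or $b$. When speaking of $x_k$, we denote by $i$ the
racer with two actions and by $j$ the racer with one. Put
\begin{equation}
U(x_0)=\frac{2c_ie_i+(c_j-\eta)e_j+c_4e_4}{|x_0|-\eta},\qquad
U(x_k)=W(x_k)+\frac{\eta(e_3-e_j)}{|x_k|}\quad(k=1,2).
\label{U}
\end{equation}
With $p(x_1)=(100+\eta)/|x_1|$ and $p(x_2)=100/|x_2|$ we have
\begin{equation}
U(x_k)=p(x_k)e_3+(1-p(x_k))\,U(x_{k-1})\qquad(k=1,2).
\label{Urec}
\end{equation}

Write $P_l=\min(1,c_l/u_l)$ and call $u_l(t)$ the {\it reading\/} of
Player $l$. Initially all the readings are infinite. They decrease in
finitely many {\it moves}, which occupy consecutive intervals of time.
During a move every $1/u_l$ changes linearly, and the readings not
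mentioned stay constant. The first three moves end at the moments
$t_1<t_2<t_3$:
$$
\begin{array}{ll}
[0,t_1]:& u_1,u_2\to|m|-7\eta,\quad u_3\to205;\\[2pt]
[t_1,t_2]:& u_4\to203.5;\\[2pt]
[t_2,t_3]:& u_1,u_2\to|m|-500\eta.
\end{array}
$$
They are followed by the stages $k=2,1,0$. Stage $k$ consists of the moves
below, where (b), (c), (d) are made first for $x=a$ and then for $x=b$.
\begin{enumerate}
\item[(a)] If $k\le1$: $u_1,u_2,u_3\to100k+4$.
\item[(b)] If $k\ge1$: $P_3\to p(x_k)$.
\item[(c)] If $k\ge1$: $u_1,u_2\to|x_k|$. If $k=0$:
$$P_j\to U_j(x_0),\qquad P_i\to1-U_j(x_0)\,(|x_0|-c_i)/c_j.$$
\item[(d)] $u_1,u_2,u_3\to|x_k|-6\eta$.
\item[(e)] $u_4\to|b_k|-6\eta$.
\item[(f)] All four readings, now equal, go to $\max(100k,1)$.
\end{enumerate}
A last move takes $P_4$ to $1$.

For small $\delta$ all the $P_l$ are nondecreasing. Apart from
$|a_k|-|b_k|=\delta\gg\eta$, this requires two comparisons in move (d).
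First, $p(x_1)<100/(|x_1|-6\eta)$, because $1/100<6/103$. Second, for $k=0$
this move takes $P_i$ from $c_i/|x_0|+4\eta/9+o(\eta)$ to
$c_i/|x_0|+6\eta/9+o(\eta)$.

Denote by $s_x$ the moment at which move (b) for $x_2$ ends.

\begin{lemma}\label{l.table}
For small $\delta$, Players 1, 2, 3 have guarantees on all the states, and
Player 4 on the ordinary and special states, with the following properties.
All the deadlines are at least $t_3$, and those in $x_2$ are at least $s_x$.
\begin{enumerate}
\item In ordinary states $g_l=W_l$ for all $l$.
\item In special states $g_1=U_1$, $g_2=U_2$, $g_4=U_4+o(\eta)$.
Also $g_3(x_1)=U_3(x_1)$ and $g_3(x_2)=W_3(x_2)$.
\item In all states $g_l=W_l+O(\eta)$ for $l\le3$.
\item $g_l(m)=W_l(m)-6\omega$ for $l=1,2$, \ $g_3(m)=W_3(m)-495\omega$, and
$$g_3(m')=\min_{l=1,2}(1-P_l(t_3))\,W_3(m'-e_l).$$
\end{enumerate}
\end{lemma}

\begin{proof}
We specify the deadlines and verify~\eqref{guar}. The order of the moves
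shows that actions do not decrease the deadlines.

{\it Ordinary states.} There is a moment at which the readings of all the
armed players equal $|n|$. It is the end of a move (d) if $n_1+n_2=3$, and
it lies in a move (f) otherwise. Take it as the deadline and
use~\eqref{shift} with $z=0$.

{\it Player 4 in $x_k$.} The deadline is the end of move (e). All the
readings are then $|x_k|+O(\delta)$. By~\eqref{shift} and induction on $k$
we can take $g_4=(1-O(\delta))W_4=U_4+o(\eta)$.

{\it The racers in $x_0$.} The deadline is the end of move (c). An action
of $j$, followed by $W$, gives exactly $U(x_0)$. An action of $i$ gives
$U_j$ to Player $j$ and $(1-\eta/c_j)U_4$ to Player 4, hence at least $U_i$
to Player $i$. Since $u_4=100$, an action of Player 4 gives a racer $l$ with
$n_l$ actions the amount
$$(1-0.06\eta)\,\frac{c_ln_l}{|x_0|-6\eta}\ge\frac{c_ln_l}{|x_0|-\eta}
\ge U_l(x_0).$$

{\it The racers in $x_1$, $x_2$.} The deadline is the end of move (c).
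An action of Player 3 gives $U_l(x_k)$ by~\eqref{Urec}. Any other action
leads to an ordinary state. Since $u_1=u_2=|x_k|<u_4$, it gives at least
$W_l(x_k)\ge U_l(x_k)$.

{\it Player 3 in $x_1$, $x_2$.} The deadline is the end of move (b). His own
action gives $U_3(x_k)=W_3(x_k)+\eta/|x_k|$. The racers' readings exceed
$|x_k|+\delta/2$, so their actions give him $W_3(x_k)$ plus at least a
positive constant times $\delta$. In $x_2$ an action of Player 4 gives him at
least $W_3(x_2)$, because $u_4=203.5$. In $x_1$ it gives him
$(1-6\eta/200)\cdot100/(|x_1|-6\eta)$. This exceeds $U_3(x_1)$, because
$6/103-6/200>1/100$.

{\it States $(2,2,k,n_4)$ with $k\le1$.} The deadline is the moment of
move (a) at which $u_1=u_2=u_3=100k+4+2\delta$. Here~\eqref{shift} applies
with $z=O(\eta)$ for all the players, which gives property 3.

{\it The racers in $m'$, $m$.} The deadline is $t_3$. Since $u_3=205$, an
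action of Player 3 gives racer $l$ more than $W_l$ by a positive constant.
In $m'$ his own action gives more than $W_l$. An action of the other racer
gives $W_l-494\omega\cdot2/203+o(\eta)$ by~\eqref{shift}. So we take
$g_l(m')=W_l(m')-5\omega$. In $m$ his own action gives
\begin{equation}
W_l(m)+\Bigl(500\cdot\frac{202}{203}-204\Bigr)\omega+o(\eta)
\ge W_l(m)+290\omega.
\label{lead}
\end{equation}
An action of the other racer leads to a special state in which $U_l=W_l$,
and gives $W_l(m)-500\omega\cdot2/203+o(\eta)$. Finally,
$0<P_4-c_4/|m|<4\omega$, so an action of Player 4 gives at least
$W_l(m)-6\omega$.

{\it Player 3 in $m'$, $m$.} The deadline is the moment of move (b) for $a_2$
at which $u_3=203.5$. The other readings are then the same as at $t_3$.
His own action gives more than $W_3$ by a positive constant. This justifies
the formula for $g_3(m')$, and $g_3(m')\ge W_3(m')-487\omega$
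by~\eqref{shift}. In $m$ an action of a racer gives him
$W_3(m)-500\omega\cdot200/203+o(\eta)$, and an action of Player 4 gives him
at least $W_3(m)-491\omega$. Both exceed $W_3(m)-495\omega$.
\end{proof}

\subsection*{Simultaneous actions}

Call a pair $(n,\theta)$ {\it early\/} if $n\in\{m,m'\}$ and $\theta<t_3$,
or if $n=x_2$ and $\theta<s_x$. For such a pair, $l\le3$ and
$R\subset\{1,2,3\}$, let $\varphi_l(R)$ be the payoff of Player $l$ when
exactly $R$ acts at the moment $\theta$ and the state reached after misses
is valued by $W$. In particular, $\varphi_l(\emptyset)=W_l(n)$.

\begin{lemma}\label{l.tie}
There is a constant $\beta>0$ such that for small $\delta$ and early
$(n,\theta)$ the following holds.
\begin{enumerate}
\item If $R$ contains a racer $l$ and somebody else, then
$\varphi_l(R)\le\varphi_l(R\setminus\{l\})-\beta$.
\item If $n\in\{m,m'\}$, then $\varphi_3(\{3\})\le\varphi_3(\emptyset)-\beta$.
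\item Let $n\in\{m,m'\}$, $\theta\ge t_1$, and let $R$ have at least two
elements. Then $\varphi_3(R)\ge\varphi_3(R\setminus\{3\})+\beta$ if $3\in R$,
and $\varphi_l(R)\le W_l(n)-\beta$ for every racer $l\in R$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $l\in R$ put $n'=n-e_{R\setminus\{l\}}$, $Q=Q_{R\setminus\{l\}}(\theta)$,
$p=c_l/|n'|$ and $v=W_l(n'-e_l)$. Then
$$\varphi_l(R)=P_l\Bigl(Q+\frac{1-Q}3\Bigr)+(1-P_l)Qv,\qquad
\varphi_l(R\setminus\{l\})=Q\bigl(p+(1-p)v\bigr),$$
and therefore
\begin{equation}
\varphi_l(R)-\varphi_l(R\setminus\{l\})=\tfrac13P_l(1-Q)-Q(1-v)(p-P_l).
\label{gain}
\end{equation}

1. Put $q=|n'|/|n|$. Since $P_r\le c_r/|n|+O(\eta)$ for $r\le3$, we have
$Q\ge q-O(\eta)$ and $P_l\le qp+O(\eta)$. So~\eqref{gain} is at most
$qp(1-q)(v-2/3)+O(\eta)$. Player 3 remains armed, hence $v\le1/100$.

2. Here $Q=1$, $P_3\le100/205$, $p\to100/204$ and $v\to100/104$.

3. It suffices to check strict inequalities in the limit $\delta=0$, where
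$P_1=P_2=1/204$ and $P_3=100/205$. For $l=3$ the first term
of~\eqref{gain} exceeds $7\cdot10^{-4}$. The second is at most
$\frac3{103}\bigl(\frac{100}{202}-\frac{100}{205}\bigr)<3\cdot10^{-4}$.
For a racer, $204\,W_l=2$. If $R=\{1,2\}$, then
$204\,\varphi_l(R)=2-\frac1{306}+\frac1{202\cdot204}<2$. If $3\in R$, then
$Q\le105/205$ and
$204\,\varphi_l(R)\le\frac13+\frac23Q+\frac{203}{102}Q<1.7$.
\end{proof}

\subsection*{Necessary conditions of $\eps$-equilibrium}

Fix a sufficiently small $\delta$, and let $\sigma$ be an $\eps$-equilibrium.
A nonnegative function of the history is called {\it negligible\/} if its
expected sum over the histories visited under $\sigma$ is at most $C\eps$,
where $C$ may depend on $\delta$ but not on $\sigma$ or $\eps$.
We write $\lesssim$ and $\gtrsim$ for inequalities which hold up to a
negligible term. Our aim is to prove that $1\le C\eps$.

Let $h$ be a history with the position $(n,t)$, and let $V(h)$ be the
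expected payoff vector after $h$. The symbols $\Pr$ and $\E$ refer to the
next round, conditionally on $h$, and $X$ is the expected payoff vector
given $h$, $\theta$ and $S$.

If a deviation starting at $h$ gains $f(h)$, then $\max(f,0)$ is negligible.
Indeed, for each round number the player can deviate at just those histories
where $f>0$. By bounded convergence the same is true for limits of gains.
All the deviations below are Borel in $h$. Thus, before the deadlines,
\begin{equation}
g_l(n)\lesssim V_l(h)\lesssim1-\sum_{r\ne l}g_r(n),
\label{sand}
\end{equation}
where $g_4$ is replaced by $0$ if it is undefined. Put
$$L_l(s)=P_l(s)+(1-P_l(s))\,g_l(n-e_l),\qquad
H_l=Q_{S\setminus\{l\}}(\theta)\,g_l(n-e_{S\setminus\{l\}}).$$

We use three deviations. In each of them the player returns to $\sigma_l$
if the others act before the change of his plan takes effect, and otherwise
plays as in Lemma~\ref{l.guar}.
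\begin{enumerate}
\item[(A)] Let $t<s\le T_l(n)$. He may act at a random moment just before $s$
if nothing has happened by then. In the limit,
$$\E[X_l;\ \theta\ge s]\gtrsim L_l(s)\,\Pr(\theta\ge s).$$
He may instead turn to his guarantee at that moment, so the same holds with
$g_l(n)$ in place of $L_l(s)$. Acting just after $t$ gives
$\E[X_l;\ \theta>t]\gtrsim L_l(t)\Pr(\theta>t)$.
For Player 4, $L_4=P_4$ and no deadline is needed for acting.
\item[(B)] He may advance every planned moment in $(t,t_3)$ by a small
random amount. In the limit,
$$\E[X_l-L_l(\theta);\ l\in S,\ t<\theta<t_3]\gtrsim0.$$
\item[(C)] Let $J$ be an interval preceding his deadline. If his planned
moment lies in $J$ and nobody acts strictly earlier, he may abstain and turn
to his guarantee. Hence
$$\E[X_l-H_l;\ l\in S,\ \theta\in J]\gtrsim0.$$
\end{enumerate}
Put $R=S\setminus\{4\}$. By~\eqref{sand} and Lemma~\ref{l.table}(3), for
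early pairs and $l\le3$ we have
\begin{equation}
|X_l-\varphi_l(R)|\lesssim O(\eta),\qquad
H_l=\varphi_l(R\setminus\{l\})+O(\eta),\qquad X_4\lesssim O(\eta).
\label{crude}
\end{equation}

The next lemma shows that a racer who acts first suffers for it in every
$\eps$-equilibrium, and that Player 4 gains nothing from this.

\begin{lemma}\label{l.special}
At histories with a position $(x_2,t)$, $t<t_3$, we have
$$V_j(h)\lesssim W_j(x_2)-130\omega,\qquad V_4(h)\lesssim W_4(x_2)+o(\eta),$$
where $j$ is the racer with one action.
\end{lemma}

\begin{proof}
Put $s=s_x$. By~\eqref{Urec}, $L_3(s)=U_3(x_2)$. By (A), on the event
$\theta\ge s$ every player $l$ gets on average at least $U_l(x_2)-o(\eta)$,
up to a negligible term. These amounts add up to $1-o(\eta)$, so he also
gets at most $U_l(x_2)+o(\eta)$. As $\eta/|x_2|>130\omega$, the required
bounds hold on this event.

Now let $\theta<s$. The racers' readings exceed $|x_2|+\delta/2$.
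By~\eqref{gain}, Lemma~\ref{l.tie}(1) and~\eqref{crude}, a racer $l\in S$
has $X_l-H_l\lesssim-c\delta$ with a constant $c>0$. If $4\in S$, then
$X_4\le c_4/203.5$. On the other hand, $H_4\ge c_4/|x_2|-o(\eta)$, because
$Q_R(\theta)\ge|x_2-e_R|/|x_2|$. So (C) shows that
$\Pr(\theta<s,\ S\ne\{3\})$ is negligible.

If $S=\{3\}$, the next state is $x_1$, where by~\eqref{sand} the payoff
vector is $U(x_1)+o(\eta)$ up to a negligible term. By~\eqref{Urec},
$$X_l\lesssim(1-X_3)\,U_l(x_0)+o(\eta)\qquad(l\ne3).$$
By (C), $\E[X_3-W_3(x_2);\ \theta<s]\gtrsim0$. Hence on the event $\theta<s$
a player $l\ne3$ gets on average at most $(1-W_3(x_2))U_l(x_0)+o(\eta)$,
again up to a negligible term. For $l=4$ this is $W_4(x_2)+o(\eta)$.
For $l=j$ it is
$$\frac{|x_0|}{|x_2|}\cdot\frac{c_j-\eta}{|x_0|-\eta}+o(\eta)
=W_j(x_2)-\frac{2\eta}{3\cdot203}+o(\eta)\le W_j(x_2)-130\omega.\qedhere$$
\end{proof}

For a moment $s$ with $\Pr(\theta\ge s)>0$ put
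$\pi_l=\Pr(\tau_l=s\mid\tau_l\ge s)$. Given $\kappa>0$, call $s$
{\it crowded\/} if $(1-\pi_1)(1-\pi_2)(1-\pi_3)<\kappa$.

\begin{lemma}\label{l.crowd}
There is a constant $\kappa>0$ with the following property. At histories with
the state $m$ or $m'$, let $s=s(h)\in[t_1,t_3)$ be a Borel function with
$s\ge t$. Then $\Pr(\theta\ge s)\cdot\mathbf 1_{\{s\text{ is crowded}\}}$ is
negligible, uniformly in the choice of $s$.
\end{lemma}

\begin{proof}
Consider the finite game in which Players 1, 2, 3 either act or abstain,
and the payoffs are the limits $\varphi^0_l(R)$ of $\varphi_l(R)$ as
$\delta\to0$. These limits are the same for both states and all
$s\in[t_1,t_3)$. Apply Lemma~\ref{l.tie}. If a racer acts for sure, the only
best reply of Player 3 is to act. If Player 3 acts for sure, the only best
reply of each racer is to abstain, and then Player 3 prefers to abstain.
So the finite game has no equilibrium with $\prod(1-\pi_l)=0$.
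By compactness there is $\kappa>0$ such that, whenever
$\prod(1-\pi_l)<\kappa$, some player $l$ gains at least $3\kappa$ in it by
a pure choice.

Let $s$ be crowded and condition on $\theta\ge s$. By~\eqref{crude}, the
payoff of this player in the duel is at most $\varphi_l^0(\pi)+\kappa+o(1)$,
apart from the negligible error in~\eqref{crude}. He can make his better
choice at the moment $s$ and then follow his guarantee. This gives him at
least $\varphi_l^0(\pi)+3\kappa-o(1)$. Hence $\kappa\Pr(\theta\ge s)\lesssim0$.
\end{proof}

\begin{lemma}\label{l.race}
The probability of visiting a position $(m',t)$ with $t_1\le t<t_3$ is
at most $C\eps$.
\end{lemma}

\begin{proof}
Let $h$ have such a position. For a racer $l$ put
$$F^l(s)=P_l(s)e_l+(1-P_l(s))\,W(m'-e_l).$$
The state $m'-e_l$ is ordinary, so $F^l_l=L_l$. By~\eqref{sand}, if
$S=\{l\}$ and $\theta<t_3$, then $X=F^l(\theta)$ up to a negligible term.
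On $[t_1,t_3]$ the racers' readings are at most $|m'|-\eta$. By~\eqref{shift}
there is $\alpha>0$, depending on $\delta$, such that for the other racer $r$
\begin{equation}
L_r(s)\ge W_r(m')\ge F_r^l(s)+2\alpha\qquad(t_1\le s\le t_3).
\label{first}
\end{equation}

Choose $l$ with $g_3(m')=F_3^l(t_3)$. The coordinates of $F^l$ add up to $1$,
so $L_1(t_3)+L_2(t_3)+g_3(m')\ge1+2\alpha$. By (A), $\Pr(\theta\ge t_3)$ is
negligible.

Consider the event $t<\theta<t_3$. By (B), \eqref{crude} and
Lemma~\ref{l.tie}(3), the probability that a racer acts on it together with
somebody else is negligible. By (C) and Lemma~\ref{l.tie}(2), so is then the
probability that Player 3 acts. Thus, up to a negligible probability,
a single racer acts on this event.

Take a partition $t_1=s_0<\dots<s_K=t_3$ such that $L_1+L_2$ grows by at
most $\alpha$ on each of its intervals. Put $E_k=\{\theta>t,\ \theta\ge s_k\}$.
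We know that $\Pr(E_K)$ is negligible. Suppose that $\Pr(E_{k+1})$ is
negligible. Then by~\eqref{first}
$$\E[X_1+X_2;\ E_k]\lesssim\bigl(L_1(s_k)+L_2(s_k)-\alpha\bigr)\Pr(E_k).$$
By (A), the left side is $\gtrsim(L_1(s_k)+L_2(s_k))\Pr(E_k)$.
Hence $\Pr(E_k)$ is negligible. By induction, $\Pr(E_0)=\Pr(\theta>t)$ is
negligible.

If $t$ is not crowded, then $\Pr(\theta>t)\ge\kappa$, so such histories are
visited with probability at most $C\eps$. If $t$ is crowded, the same
follows from Lemma~\ref{l.crowd} with $s=t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.2}]
Consider the first round of the duel.

1. {\it The event $\theta\ge t_3$ has negligible probability.}
By~\eqref{lead} and Lemma~\ref{l.table}(4),
$$L_1(t_3)+L_2(t_3)+g_3(m)+P_4(t_3)\ge1+(2\cdot290-495)\omega>1,$$
and (A) applies.

2. {\it The event $4\in S$ has negligible probability.}
If Player 4 acts before $t_1$, he gets $0$. By abstaining and acting at a
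random moment of $(t_2,t_3)$ he would get at least $2^{-6}P_4(t_2)$, since
until then each of the six other actions succeeds with probability less
than $1/2$. It remains to consider $\theta\in[t_1,t_3)$. The probability
that $\theta$ is crowded is at most the supremum of $\Pr(\theta\ge s)$ over
crowded $s$ in this interval, which is negligible by Lemma~\ref{l.crowd}.
If Player 4 acts at a moment which is not crowded, he acts alone with
conditional probability at least $\kappa$. He then misses with probability
greater than $1/2$, and Lemma~\ref{l.race} applies.

3. {\it The event $\theta<t_2$ has negligible probability.}
On this event the racers' readings are at least $|m|-7\eta$. If a racer $l$
acts alone, then by Lemma~\ref{l.special} and~\eqref{shift}
$$X_l\lesssim W_l(m)-120\omega=H_l-114\omega.$$
If he acts together with the other racer or with Player 3, then
$X_l\lesssim H_l-\beta/2$ by Lemma~\ref{l.tie}(1). So by (C) and step 2 the
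racers act before $t_2$ with negligible probability. By (C) and
Lemma~\ref{l.tie}(2), the same is then true for Player 3.

4. Thus, up to a negligible probability, $t_2\le\theta<t_3$ and $4\notin S$.
A racer acting alone has $X_l-H_l\lesssim O(\eta)$ by~\eqref{crude}
and~\eqref{gain}. Hence (C) and Lemma~\ref{l.tie}(1) show that simultaneous
actions have probability $\lesssim O(\eta)$. By (C) and
Lemma~\ref{l.tie}(2), $\Pr(S=\{3\})\lesssim O(\eta)$ as well.
By~\eqref{crude} these events contribute $\lesssim O(\eta^2)$ to the payoff
of Player 4. If a racer acts alone, Lemma~\ref{l.special} gives
$X_4\lesssim c_4/204+o(\eta)$. On the other hand, Player 4 can act just
before $t_2$. By (A) and step 3,
$$\frac{6\eta}{203.5}\lesssim K_4(\sigma)\lesssim\frac{6\eta}{204}+o(\eta).$$
The term $o(\eta)$ does not depend on $\sigma$ or $\eps$. For our small
fixed $\delta$ we conclude that $1\le C\eps$. This proves the theorem for
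$N=4$.

5. Let $N>4$. Arrange all the moves above within $[0,1/2]$. Let the
effectiveness of each additional player be $0$ until the end of stage 2,
rise to a small $\nu>0$ during move (a) of stage 1, remain $\nu$ until
$t=3/4$, and then rise to $1$. By acting near the end of that move, such a
player secures $c\nu$ with $c>0$ independent of $\nu$. So, as in step 2, he
acts before the end of stage 2 with probability at most $\eps/(c\nu)$.

The first four players still secure their guarantees up to $N\nu$: the last
of them to remain armed acts at a random moment of $(1/2,3/4)$.
The argument above examines only rounds which end before the end of stage 2,
and estimates everything else by guarantees. It therefore applies with
$C(\nu+\eps/\nu)$ in place of $C\eps$, where $C$ does not depend on $\nu$.
Taking $\nu<1/(2C)$, we again get a positive lower bound for~$\eps$.
\end{proof}

\begin{theorem}\label{t.3}
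There is a duel of three players with two actions each, and a moment
$t\in(0,1)$, such that the game started at the moment $t$ with full resources
has no $\eps$-equilibrium for small $\eps$. Hence this duel has no
subgame-perfect $\eps$-equilibrium if, as in~\cite{lsv}, a subgame may start
at any moment.
\end{theorem}

\begin{proof}
Take Players 1, 2, 3 of the above example and start from the position
$(m',t_1)$. The proof of Lemma~\ref{l.race} applies to this game and gives
$1\le C\eps$. Lemma~\ref{l.pert} allows us to make the effectiveness functions
strictly increasing.
\end{proof}

\end{document}
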